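# The Capacity and Minimum Power of Edge AI Inference with Local Computation Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Executing an inference task at several base stations (BSs) lets them return the result cooperatively, at a cost in computing power. Existing designs optimize this trade-off over beamformers. We study it over all codes, for a large square grid of cells with $L$ antennas and $U$ users per cell, path-loss exponent $\alpha>2$, and i.i.d. Rayleigh fading known to all nodes. Let $m=\min\{L,U\}$ and $\mu=\max\{L,U\}/m$. When tasks are replicated in $\ell\times\ell$ clusters and the power per BS is $P$, the ergodic sum capacity per cell is
$$m\Big[\log P-\min\Big\{\tfrac{1}{\mu+1}\log P,\ \tfrac1\mu\log^+\big(P\ell^{2-\alpha}\big)\Big\}\Big]$$
to within a constant independent of $P$, $\ell$ and the network size. Replication is thus worth only $O(1)$ bits until $\ell$ reaches $P^{1/((\mu+1)(\alpha-2))}$. For arbitrary task selections with mean offloading distance $\rho$, the formula holds with $\ell=\rho$ up to $O(\log\log P)$. If $L\ge U$, it holds with $\ell=\rho\log P$ up to $O(\log^*P)$. The converse combines the interference arriving from several distance scales. We also obtain the minimum network power of clustered replication up to a constant factor. Clustering lowers its growth exponent in the quality-of-service target exactly when $\alpha>2+2/(\mu+1)$.

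## I. Introduction

In edge server inference, mobile users (MUs) send their data to nearby BSs, which run a trained model and return the results over the downlink. A task executed at several BSs can be delivered by joint transmission, but every extra execution consumes power. Yang *et al.* [1] posed the resulting problem of minimizing transmission plus computation power. They proposed a log-sum group sparse beamforming method and analyzed its convergence to stationary points.

That work leaves open how much replication can achieve at all. Its formulation uses single-slot beamforming and treats interference as noise. A better code might save the same power with no replication, or might save far more with the same replicas. Deciding this requires the capacity of a large network in which cooperation is local while interference arrives from every distance.

We determine this capacity, up to the gaps stated below, for a grid of cells with power-law path loss and Rayleigh fading known to all nodes. With $m=\min\{L,U\}$ and $\mu=\max\{L,U\}/m$, the answer is
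$$F(P,\lambda)=m\Big[\log P-\min\Big\{\frac{\log P}{\mu+1},\ \frac1\mu\log^+\frac{P}{\lambda^{\alpha-2}}\Big\}\Big],\tag{1}$$
where $\lambda$ is the range of replication. For $\lambda=0$ the first term of the minimum is used. The function is constant in $\lambda$ up to the critical range
$$\lambda_c=P^{1/((\mu+1)(\alpha-2))}.$$
It then grows by $m(\alpha-2)/\mu$ bits per doubling of $\lambda$, until it reaches the interference-free value $m\log P$.

The contributions are as follows.

1. For replication in square clusters of side $\ell$, the sum capacity per cell of a large network is $F(P,\ell)+O(1)$, for all $L$, $U$ and $\alpha>2$.
2. For arbitrary overlapping and channel-dependent selections with mean offloading distance $\rho$, the capacity lies between $F(P,\rho)-O(1)$ and $F(P,\rho\log P)+O(1)$. When $L\ge U$, a layered selection attains the upper bound to within $O(\log^*P)$.
3. We prove a multiscale converse that applies to all codes. Information in one band of transmit power levels reappears as interference in every sufficiently lower band, because some distance attenuates it by just that amount.
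4. We minimize the network power over all codes and cluster sizes, up to a constant factor. When $L=U$, clustered replication lowers the growth exponent of the power exactly when $\alpha>3$.

### A. Related Works

The method of [1] builds on group sparse beamforming [2]. Li, Tao and Chen [3] studied replication information-theoretically. They characterized the high-SNR download time within a factor of two, in fixed networks whose links all have the same path loss. El Gamal, Annapureddy and Veeravalli [4] showed that local cooperation leaves the asymptotic degrees of freedom per user of the fully connected single-antenna interference channel at $1/2$. Both works let $P\to\infty$ in a fixed network, which removes the effect of path loss.

With path loss, Lozano, Heath and Andrews [5] showed that the rate of a cooperating cluster saturates when outside interference is treated as noise. The effect of cluster size under linear processing is analyzed in [6], [7]. These results do not bound general codes, and (1) shows that the capacity does not saturate when the fading is known. To our knowledge, no earlier result characterizes the capacity jointly in the power and the cooperation range.

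Our scheme combines ergodic interference alignment [8] with zero-forcing dirty paper coding [9], [10]. Its pre-log $LU/(L+U)$ without replication is the known decomposition bound for cellular networks [11].

The side information in our converse is of the Etkin–Tse–Wang type [12]. Gou and Jafar [13] extended that method to symmetric multi-antenna networks with a single cross-link strength. We also use the picture of power levels from [14], and the monotonicity of entropy between two scales, as used by Varjú [15] for Bernoulli convolutions. The new step is to apply this monotonicity to several interference distances at once.

### B. Organization

Section II gives the model and the main theorem. Section III describes the scheme, and Section IV gives the converse. Section V treats the network power, and Section VI concludes. Most proofs are in the appendices.

### C. Notation

Logarithms are binary, $\log^+x=\max\{\log x,0\}$, and $J=\log P$. The iterated logarithm $\log^*P$ is the number of logarithms needed to bring $P$ to at most $1$. The letter $c$ denotes a positive constant that depends only on $L,U,\alpha$ and the constant $c_0$ in (2). Its value may change from line to line.

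## II. System Model and Problem Formulation

### A. System Model

The cells are the $N=M^2$ points of $\{0,\dots,M-1\}^2$, and distances are measured in the maximum norm. Each cell has one $L$-antenna BS and $U$ single-antenna MUs. In slot $t=1,\dots,T$, MU $k$ receives
$$y_k(t)=\sum_n \mathbf h_{kn}(t)\mathbf x_n(t)+z_k(t),$$
where the noise is i.i.d. $\mathcal{CN}(0,1)$. The entries of the row vectors $\mathbf h_{kn}(t)$ are $\mathcal{CN}(0,g_{kn})$ and are independent across links, antennas and slots. If the cells of MU $k$ and BS $n$ are at distance $d$, then
$$c_0^{-1}(1+d)^{-\alpha}\le g_{kn}\le c_0(1+d)^{-\alpha},\qquad \alpha>2.\tag{2}$$
In particular, $\sum_n g_{kn}\le c$.

All nodes know the whole fading sequence $\mathcal H$. The power constraint is $\mathbb E\sum_{n,t}\|\mathbf x_n(t)\|^2\le NTP$. Our schemes also meet it at each BS separately.

### B. Task Selection

The inference results for MU $k$ are $TR_k$ uniform bits, independent of each other, of the other MUs' bits and of $\mathcal H$. A *task selection* assigns each bit to the nonempty set of BSs that compute it, and may depend on $\mathcal H$. Each BS transmits an arbitrary function of its bits and $\mathcal H$.

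The rate per cell $R=\sum_kR_k/N$ is achievable if all MUs can decode their bits with error probability tending to zero as $T\to\infty$. We consider two capacities.

- $C_{\rm cl}(P,\ell)$ is the supremum of achievable $R$ under *clustered replication*. The grid is tiled by $\ell\times\ell$ squares starting at the origin, and each bit is computed by all BSs in its MU's square.
- $C(P,\rho)$ is the supremum over all selections with *mean offloading distance* at most $\rho$. The offloading distance of a bit is the distance from its MU to the farthest BS that computes it. The mean is over bits and fading. The number of replicas is not restricted.

### C. Main Result

**Theorem 1.** *Let $P\ge2$ and $M\ge P^{1/(\alpha-2)}\log P$.*

*(i) For every integer $\ell\ge1$, $\ |C_{\rm cl}(P,\ell)-F(P,\ell)|\le c$.*

*(ii) For every $\rho\ge0$, $\ F(P,\rho)-c\le C(P,\rho)\le F(P,\rho\log P)+c$.*

*(iii) If $L\ge U$, then $C(P,\rho)\ge F(P,\rho\log P)-c\log^*P$.*

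The bounds in (ii) differ by at most $\frac{m(\alpha-2)}{\mu}\log\log P+c$. They differ by only a constant when $\rho\le\lambda_c/\log P$. The assumptions of Theorem 1 remain in force in Sections III and IV and in the appendices.

## III. A Three-stage Alignment and Precoding Scheme

The scheme has a cluster side $\ell\le M$ and an overlap parameter $o\in\{0,m\}$. Put
$$\nu=L+U-o,\qquad w=\log^+(P\ell^{2-\alpha}).$$
Call a link *direct* if its ends are in the same cell, and *cross* otherwise.

**Stage 1: Slot Grouping.** As in [8], quantize the vector of all cross-link coefficients into finitely many bins. Collect slots from the same bin into groups of $\nu$, which leaves a bounded number of slots unused. Within a group, the direct links are i.i.d. over slots and independent of the cross links. Fine bins make the mean-square variation of the cross links within a group arbitrarily small.

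**Stage 2: Frequency Assignment.** Apply a unitary $\nu$-point Fourier transform to each group. Each antenna transmits on the $U$ frequencies $0,\dots,U-1$. Each MU listens to the $L$ frequencies $U-o,\dots,\nu-1$. The $o$ frequencies in both lists are called *shared*.

A link with Fourier coefficients $\hat h$ maps frequency $f'$ to frequency $f$ with gain $\hat h(f-f')$. Cross links are almost constant in a group, so they almost preserve frequency. We choose the bins so that their total leakage between different frequencies has expected power at most $1$ at each output.

**Stage 3: Cluster Precoding.** A cluster $Q$ of $|Q|$ cells now has $LU|Q|$ inputs and equally many outputs. Let $\mathbf G_Q$ be its channel matrix. Each input gets power $p=P/(LU)$, except that when $U>L$ the inputs on shared frequencies get power $2^{-w}p$. Let $\mathbf D^2$ be the diagonal matrix of these powers.

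Factor $\mathbf G_Q\mathbf D=\mathbf B\mathbf O$, with $\mathbf B$ lower triangular and $\mathbf O$ unitary. Send $\mathbf D\mathbf O^{\sf H}\mathbf u$, where $\mathbf u$ has one unit-power stream per output. Encode the streams in order by dirty paper coding.

We use the following standard result [9], [10]. Interference known to the encoder can be removed at no cost, and the encoded streams act as independent white Gaussian inputs. Output $e$ therefore supports
$$\mathbb E\log\big(1+|B_{ee}|^2/N_e\big)\ge \mathbb E\log|B_{ee}|^2-\log\mathbb EN_e$$
bits per group, where $N_e$ is the power of the noise and the remaining interference. The cluster thus supports at least
$$\mathbb E\log|\det\mathbf G_Q|^2+\log\det\mathbf D^2-\sum_e\log\mathbb EN_e\tag{3}$$
bits per group. Its input covariance is $\mathbf D^2$ for every fading state, so the power constraint holds.

Part (i) of the next lemma controls the first term of (3). Part (ii) is used in the converse.

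**Lemma 1.** *(i) $\mathbb E\log|\det\m\mathbf G_Q|^2\ge-c|Q|$.*

*(ii) Let $\mathbf A$ be a $D\times D$ matrix with independent circularly symmetric Gaussian entries whose variances lie in $[1/(\chi D),\chi/D]$. Its singular values satisfy $\mathbb E\sum_j|\log\sigma_j^2|\le c_\chi D$, where $c_\chi$ depends only on $\chi$.*

*Proof:* See Appendix A. ∎

**Proposition 1.** *With $o=0$ and $\ell=1$, the scheme achieves $R\ge m\big(J-\frac{J}{\mu+1}\big)-c$. With $o=m$ and any $\ell\le M$, it achieves $R\ge m(J-w/\mu)-c$.*

*Proof:* See Appendix B. ∎

Weak signals disturb only nearby MUs. One can therefore superpose several layers and replicate only the few strongest bits widely.

**Proposition 2.** *If $L\ge U$, a layered version of the scheme achieves $R\ge F(P,\rho J)-c\log^*P$ with mean offloading distance at most $\rho$.*

*Proof:* See Appendix C. ∎

## IV. Converse Analysis

### A. Information Between Power Levels

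Fix a code and a tiling of the lattice by $\ell\times\ell$ squares, with any offset. The intersections of the squares with the network are called *blocks*. A bit is *crossing* if its MU and the BSs that compute it do not all lie in one block. Let $\varepsilon$ be the expected fraction of crossing bits. Let $\mathcal G$ consist of $\mathcal H$ and the values of the crossing bits.

Stack the signals of block $Q$ over all slots, and write
$$Y_Q=H_QX_Q+V_Q+Z_Q,$$
where $V_Q$ is the interference from the other blocks. Given $\mathcal G$, the inputs $X_Q$ of different blocks are independent. All entropies and mutual informations below are conditioned on $\mathcal G$.

**Definition 1.** For a random vector $V$ and a real level $\tau$, let $V^{[\tau]}$ be $V$ plus independent $\mathcal{CN}(0,P2^{-\tau}\mathbf I)$ noise. Set
$$I_\tau(V)=I(V;V^{[\tau]}),\qquad I_{a,b}(V)=I_b(V)-I_a(V)\quad(a\le b).$$

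Level $0$ is the transmit power and level $J$ is the noise floor.

**Lemma 2.** *For vectors with $\mathbb E\log(1+\|V\|)<\infty$, the following hold.*

*(i) $0\le I_{a,b}(V)\le(b-a)\dim V$.*

*(ii) $I_{a,b}((V,V'))\le I_{a,b}(V)+I_{a,b}(V')$, with equality if $V$ and $V'$ are independent given $\mathcal G$.*

*(iii) $I_{a,b}(V+V')\ge I_{a,b}(V)$ if $V$ and $V'$ are independent given $\mathcal G$.*

*(iv) If the invertible matrix $\mathbf A$ is a function of $\mathcal G$, then $|I_\tau(\mathbf AV)-I_\tau(V)|\le\mathbb E\sum_j|\log\sigma_j(\mathbf A)^2|$.*

*Proof:* See Appendix D. ∎

Define the transmit profile per antenna and the interference profile per MU by
$$\psi(\tau)=\frac1{TNL}\sum_QI_\tau(X_Q),\qquad \varphi(\tau)=\frac1{TNU}\sum_QI_\tau(V_Q).$$
Both are nonnegative, nondecreasing and $1$-Lipschitz. The power constraint gives $\psi(0)\le1$.

**Lemma 3.** *For every $\tau\in[0,J]$, up to a term that vanishes as $T\to\infty$,*
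$$(1-\varepsilon)R\le L\psi(\tau)+U(J-\tau)-U\big[\varphi(J)-\varphi(\tau)\big]+c.\tag{4}$$

*Proof:* See Appendix E. ∎

### B. A Multiscale Interference Bound

Put $i=(\alpha-2)\log\ell$. The next lemma says that a band of the transmit profile reappears in the interference profile after any shift of at least $i$ levels.

**Lemma 4.** *If $0\le a\le b$, $s\ge i$ and $b+s\le J$, then*
$$\varphi(b+s)-\varphi(a+s)\ge\psi(b)-\psi(a)-c.\tag{5}$$

*Proof:* See Appendix F. ∎

Increments of $\varphi$ over disjoint bands add, even when the bands use different shifts. This lets us eliminate both profiles from (4).

**Proposition 3.** *If $\ell\ge\lambda_c$, then $(1-\varepsilon)R\le F(P,\ell)+c$, up to a term that vanishes as $T\to\infty$.*

*Proof:* Taking $\tau=0$ and $\tau=J$ in (4) gives the bound $mJ+c$. This settles the case $i\ge J$.

Otherwise, let $w=J-i$ and $v=w/\mu$. The hypothesis $i\ge J/(\mu+1)$ gives $v\le i$ and $F(P,\ell)=m(J-v)$.

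We use an averaging fact. Identify the ends of $[0,x]$ to form a circle, and let $0\le y\le x$. The mean increment of $\psi$ over an arc of length $y$ is $(y/x)(\psi(x)-\psi(0))$. Some arc has at least this increment, and we call it *heavy*. An arc consists of one or two intervals.

*Case $L\ge U$.* The interval $[i,J]$ has length $\mu v$. Split it, in order, into $\lfloor\mu\rfloor$ bands of length $v$ and a remainder of length $(\mu-\lfloor\mu\rfloor)v$.

Apply (5) to each full band with $[a,b]=[0,v]$. Fill the remainder with translates of the pieces of a heavy arc of $[0,v]$, and apply (5) to each piece. The remainder starts at or after $i+v$, so these shifts are also at least $i$. Hence
$$\varphi(J)-\varphi(v)\ge\varphi(J)-\varphi(i)\ge\mu\psi(v)-c.$$
Since $L=\mu U$, inequality (4) at $\tau=v$ gives $(1-\varepsilon)R\le U(J-v)+c$.

*Case $U>L$.* Choose a heavy arc of length $v$ in $[0,w]$, and translate it onto $[J-v,J]$ as follows.

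- If the arc is $[a,a+v]$, use the shift $J-v-a\ge i$.
- If the arc is $[0,b]\cup[w-v+b,w]$, use the shifts $J-v\ge i$ and $i$, respectively.

By (5), $\varphi(J)-\varphi(J-v)\ge\psi(w)/\mu-c$. Now apply (4) at $\tau=J-v\ge w$. Using $U=\mu L$ and the Lipschitz property,
$$(1-\varepsilon)R\le L\big[\psi(J-v)-\psi(w)\big]+Lw+c\le L(J-v)+c.\qquad∎$$

### C. Proof of Theorem 1

The function $F$ is nondecreasing in $\lambda$ and constant for $\lambda\le\lambda_c$. It changes by at most $c$ when $\lambda$ is doubled.

The larger of the two rates in Proposition 1 is at least $F(P,\ell)-c$. If $\ell>M$, we may replace $\ell$ by $M$ without changing $F$. This proves the lower bound in (i). Clusters of side $\lfloor\rho\rfloor+1$ give the lower bound in (ii), and Proposition 2 gives (iii).

For the upper bound in (i), use blocks aligned with the clusters, whose side is the smallest multiple of $\ell$ that is at least $\lambda_c$. This side is at most $2\max\{\ell,\lambda_c\}$. No bit is crossing, so Proposition 3 applies with $\varepsilon=0$.

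For the upper bound in (ii), take $\ell=\lceil\max\{8\rho J,\lambda_c\}\rceil$. Under a uniformly random offset, a bit with offloading distance $d$ is crossing with probability at most $4d/\ell$. Some offset therefore has $\varepsilon\le1/(2J)$. Since $F\le mJ$, Proposition 3 gives
$$R\le(1+1/J)\big(F(P,\ell)+c\big)\le F(P,\rho J)+c.\qquad∎$$

## V. Minimum Network Power Consumption

We return to the objective of [1]. Let $\eta$ be the amplifier efficiency, and let $P^{\sf c}>0$ be the power needed to execute one MU's task at one BS. Clustered replication then consumes $P/\eta+UP^{\sf c}\ell^2$ per cell.

We require the rate of $m$ streams per cell at signal-to-noise ratio $\gamma$, and define
$$E(\gamma)=\inf\Big\{P/\eta+UP^{\sf c}\ell^2:\ \liminf_{M\to\infty}C_{\rm cl}(P,\ell)\ge m\log(1+\gamma)\Big\}.$$

**Theorem 2.** *For fixed $L,U,\alpha,c_0,\eta$ and $P^{\sf c}$, we have $E(\gamma)=\Theta(\gamma^{\theta})$ as $\gamma\to\infty$, where*
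$$\theta=\min\Big\{1+\frac1\mu,\ \max\Big\{1,\frac{2\mu}{2\mu+\alpha-4}\Big\}\Big\}.$$
*With $\ell=1$ the exponent is $1+1/\mu$. Clustering lowers it if and only if $\alpha>2+2/(\mu+1)$.*

*Proof:* Capacity is nondecreasing in $P$, so a large $\gamma$ requires $P\ge2$. By Theorem 1(i), the rate constraint is equivalent, up to constant factors, to
$$P\gtrsim\gamma^{1+1/\mu}\qquad\text{or}\qquad\big(P\gtrsim\gamma\ \text{ and }\ P^{\mu-1}\ell^{\alpha-2}\gtrsim\gamma^\mu\big).$$
The objective has the order of $x=\max\{P,\ell^2\}$. The second alternative forces $x\gtrsim\gamma$ and $x^{\mu-1+(\alpha-2)/2}\gtrsim\gamma^\mu$. Conversely, these conditions suffice with $P=x$ and $\ell=\lceil\sqrt x\rceil$. This gives $\theta$.

For $\ell=1$ we have $F(P,1)=m\mu J/(\mu+1)$, so the exponent is $1+1/\mu$. Comparing the two terms of $\theta$ gives the threshold on $\alpha$. ∎

Table I evaluates $\theta$. The experiments in [1] use $\alpha=3.76$ and nearly equal numbers of antennas and MUs. At $\alpha=3.76$ and $\mu=1$, clustering reduces the optimal power in our model from order $\gamma^2$ to order $\gamma^{1.136}$.

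**Table I. The power exponent $\theta$.**

| $\mu$ | No replication | $\alpha=2.5$ | $\alpha=3$ | $\alpha=3.76$ | $\alpha\ge4$ |
|---|---|---|---|---|---|
| 1 | 2 | 2 | 2 | 1.136 | 1 |
| 2 | 1.5 | 1.5 | 1.333 | 1.064 | 1 |
| 4 | 1.25 | 1.231 | 1.143 | 1.031 | 1 |

## VI. Conclusion

We characterized the ergodic sum capacity of a large grid network with local computation replication. The gap is constant for clusters, and at most doubly logarithmic for arbitrary selections of a given mean offloading distance. For clusters, this also determines the minimum network power up to a constant factor.

The scheme needs full knowledge of the fading and long coding delays, and the constants are not optimized. The converse limits how far tasks travel. It does not bound the number of replicas needed by selections that place a few copies far away, and Theorem 2 makes no claim about such selections.

## Appendix A: Proof of Lemma 1

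Let $\mathbf A_0$ and $\mathbf A_1$ be independent square matrices, one of which has a law invariant under multiplication by unit complex numbers. Then $|\det(\mathbf A_0+z\mathbf A_1)|$ has the same law for all $|z|=1$. Jensen's formula for this polynomial in $z$ gives
$$\mathbb E\log|\det(\mathbf A_0+\mathbf A_1)|\ge\mathbb E\log|\det\mathbf A_0|.\tag{6}$$

(i) Apply (6) with $\mathbf A_0$ equal to the direct-link part of $\mathbf G_Q$. It is block diagonal, with one $LU\times LU$ block per cell. After row scalings bounded above and below by (2), each block determinant is a fixed polynomial in the i.i.d. Gaussian variables $\hat h_{ua}(x)$. Here $0\le u<U$, $0\le a<L$ and $x\in\mathbb Z_\nu$. A nonzero polynomial in Gaussian variables has an integrable log-modulus, so it suffices to show that this polynomial is nonzero.

Index the outputs by $(u,j)$, with frequency $U-o+j$ and $0\le j<L$. Index the inputs by $(a,f)$ with $0\le f<U$. Set $\hat h_{ua}(x)=\xi_{ua}$ for $x\equiv U-o+a-u$, and zero otherwise, where $(\xi_{ua})$ is a Cauchy matrix.

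Input $(a,f)$ then reaches output $(u,j)$ exactly when $a+f\equiv u+j\pmod\nu$. Each residue class has equally many inputs and outputs. Since $\nu\ge\max\{L,U\}$, its inputs have distinct $a$ and its outputs have distinct $u$. The block therefore splits into square submatrices of a Cauchy matrix, all of which are invertible.

(ii) Write $\mathbf A=\mathbf A_0+\mathbf A_1$ with independent Gaussian summands, where $\mathbf A_0$ has i.i.d. entries of variance $1/(\chi D)$. By Gram–Schmidt, $(\chi D)^D|\det\mathbf A_0|^2$ is a product of Gamma variables with shapes $1,\dots,D$.

A Gamma variable of shape $j$ is a sum of $j$ unit exponentials. By concavity, its expected logarithm is at least $\log j-1$. Thus (6) gives
$$\mathbb E\log|\det\mathbf A|^2\ge\log D!-D-D\log(\chi D)\ge-D\log(2e\chi).$$
The claim follows from $|\log x|\le2\log(1+x)-\log x\le3x-\log x$ and $\mathbb E\sum_j\sigma_j^2\le\chi D$. ∎

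## Appendix B: Proof of Proposition 1

If $o=0$, there are no shared frequencies, so $\mathbb EN_e\le2$ at every output. By (3) and Lemma 1(i),
$$R\ge\frac{LU}{L+U}J-c=m\Big(J-\frac J{\mu+1}\Big)-c.$$

Now let $o=m$. Let $d_k$ be the distance from the cell of MU $k$ to the nearest lattice point outside its square. Along each axis, at most $2x\lceil M/\ell\rceil$ coordinates lie within distance $x$ of the outside of their interval. Since $\ell\le M$,
$$\text{the fraction of MUs with }d_k\le x\text{ is at most }8x/\ell.\tag{7}$$
In particular, the average of $\log(\ell/d_k)$ over MUs is at most $c$. By (2), the gains to MU $k$ from outside its cluster sum to at most $cd_k^{2-\alpha}$. Outputs on unshared frequencies again have $\mathbb EN_e\le2$.

Suppose $L\ge U$. Then $\nu=L$, and each cell has $U^2$ outputs on shared frequencies. These satisfy
$$\mathbb EN_e\le2+cPd_k^{2-\alpha}\le c\,2^w(\ell/d_k)^{\alpha-2}.$$
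By (3), $R\ge(LUJ-U^2w)/L-c=m(J-w/\mu)-c$.

Suppose $U>L$. Then $\nu=U$, and each cell has $L^2$ inputs with reduced power. Since $2^{-w}P\le\ell^{\alpha-2}$, every output satisfies $\mathbb EN_e\le c(\ell/d_k)^{\alpha-2}$. By (3), $R\ge(LUJ-L^2w)/U-c=m(J-w/\mu)-c$. ∎

## Appendix C: Proof of Proposition 2

We may assume that $P$ exceeds a constant, since otherwise the claim is trivial. Let $\ell$ be a power of two with $\lambda_c\le\ell\le P^{1/(\alpha-2)}$, and use Stages 1 and 2 with $o=m=U$.

*Layers.* Put $x_1=0$ and
$$x_{j+1}=\min\{x_j+\lceil2^{x_j/2}\rceil,\ \log\ell\}.$$
Stop at the first $q$ with $x_q=\log\ell$. Once $x_j\ge8$, two steps raise it to at least $2^{x_j}$ unless the sequence has stopped. Hence $q\le c\log^*P$.

Layer $j$ uses clusters of side $\ell_j=\ell2^{-x_j}$, so the clusters are nested and $\ell_q=1$. Its input power is $\beta_jp'$, where
$$\beta_j=2^{-(\alpha-2)x_j},\qquad p'=\frac{P}{LU\sum_j\beta_j}\ge P/c.$$
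Note that $\beta_qP=2^w\ge1$. Each BS sends the sum of its layers.

Encode the layers in order by Stage 3. For each $j'<j$, the BSs of a layer-$j$ cluster hold the bits of the layer-$j'$ cluster that contains it. They can compute that cluster's signal, and they remove it by dirty paper coding. Later layers, and the signals of all other clusters, are treated as noise.

*Rates.* Let $d_{kj}$ be the distance $d_k$ for the tiling of side $\ell_j$, and set
$$\Gamma_k=\sum_{j=1}^q(\ell_j/d_{kj})^{\alpha-2}\ge1.$$
The expected out-of-cluster interference of all layers at MU $k$ is at most $c\beta_qP\,\Gamma_k$. On unshared frequencies it is at most $1$. The layers after layer $j$ contribute at most $c\beta_{j+1}P$.

Write $\langle\cdot\rangle$ for the average over MUs. By (3), layer $j<q$ supports a rate per cell of at least
$$U(\alpha-2)(x_{j+1}-x_j)-U\big\langle\log(1+\Gamma_k\beta_q/\beta_{j+1})\big\rangle-c.$$
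We cap its rate at $U(\alpha-2)(x_{j+1}-x_j)$. Layer $q$ supports at least
$$U(1-1/\mu)w-U\langle\log\Gamma_k\rangle-c.$$

Since $\beta_q/\beta_{j+1}\le2^{-(\alpha-2)(q-1-j)}$,
$$\sum_{j<q}\log(1+\Gamma_k\beta_q/\beta_{j+1})\le c(1+\log\Gamma_k)^2.$$
By (7) and a union bound, the fraction of MUs with $\Gamma_k>q(8q2^y)^{\alpha-2}$ is at most $2^{-y}$. Therefore $\langle(1+\log\Gamma_k)^2\rangle\le c(1+\log q)^2\le cq$. Summing over the layers gives
$$R\ge U(\alpha-2)\log\ell+U(1-1/\mu)w-cq=F(P,\ell)-cq.$$

*Distance.* Layer $q$ has offloading distance zero. For the other layers, the sum of rate times distance is at most
$$\sum_{j<q}U(\alpha-2)\lceil2^{x_j/2}\rceil\,\ell2^{-x_j}\le c\ell.$$
Since $F\ge mJ/2$, we have $R\ge J/4$ for large $P$. The mean offloading distance is therefore at most $c_1\ell/J$ for some constant $c_1\ge1$.

Choose $\ell$ as the largest power of two not exceeding $\min\{\rho J/c_1,\,P^{1/(\alpha-2)}\}$. If $\ell\ge\lambda_c$, then $F(P,\ell)\ge F(P,\rho J)-c$, and the claim follows. If no such $\ell$ exists or $\ell<\lambda_c$, then $F(P,\rho J)\le F(P,0)+c$. In that case Proposition 1 with $o=0$ suffices. ∎

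## Appendix D: Proof of Lemma 2

For $a<b$, generate $V^{[a]}$ by adding independent noise to $V^{[b]}$. Then
$$I_{a,b}(V)=I(V;V^{[b]}\mid V^{[a]})=h(V^{[b]}\mid V^{[a]})-\zeta_{a,b}\dim V,\tag{8}$$
where $\zeta_{a,b}$ is the conditional entropy of one coordinate of the finer noise given the coarser noise.

(i) Nonnegativity follows from (8). For the upper bound, write
$$I_{a,b}(V)=h(V^{[b]})-h(V^{[a]})+(b-a)\dim V$$
and use $h(V^{[a]})\ge h(V^{[b]})$.

(ii) Conditional entropy is subadditive, and it is additive for independent pairs. Apply this to (8).

(iii) In (8) for $V+V'$, conditioning also on $V'$ cannot increase the entropy. By independence, the result is $h(V^{[b]}\mid V^{[a]})$.

(iv) Fix $\mathcal G$. By the singular value decomposition and the unitary invariance of the noise, we may assume that $\mathbf A$ is diagonal. Applying $\mathbf A$ is then equivalent to dividing the noise variance in coordinate $j$ by $\sigma_j^2$. The argument for (i), applied to one coordinate, shows that this changes the mutual information by at most $|\log\sigma_j^2|$. Sum over the coordinates and average over $\mathcal G$. ∎

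## Appendix E: Proof of Lemma 3

Let $W_Q$ be the noncrossing bits of the MUs in $Q$. Given $\mathcal G$, the input $X_Q$ is a function of $W_Q$, and $V_Q$ is independent of $W_Q$. By Fano's inequality,
$$(1-\varepsilon)TNR=\sum_QH(W_Q)\le\sum_QI(X_Q;Y_Q)+o(T).$$

Let $S=X_Q+Z'$ and $S'=V_Q+Z''$, where $Z'$ and $Z''$ are fresh white Gaussian noises of variance $P2^{-\tau}\ge1$. Since $S'$ is independent of $(X_Q,S)$,
$$I(X_Q;Y_Q)\le I(X_Q;S,S',Y_Q)=I_\tau(X_Q)+h(Y_Q\mid S,S')-h(V_Q+Z_Q\mid S').$$

For the first entropy, note that
$$Y_Q-H_QS-S'=Z_Q-H_QZ'-Z''.$$
The right side does not involve the code. By (2), each of its coordinates has second moment at most $cP2^{-\tau}$. Hence
$$h(Y_Q\mid S,S')-h(Z_Q)\le TU|Q|(J-\tau+c).$$

For the second entropy,
$$h(V_Q+Z_Q\mid S')-h(Z_Q)=I(V_Q;V_Q+Z_Q\mid S')\ge I_J(V_Q)-I_\tau(V_Q).$$
Summing over $Q$ and dividing by $TN$ gives (4). ∎

## Appendix F: Proof of Lemma 4

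Let $\kappa=\lfloor2^{s/(\alpha-2)}/\ell\rfloor$. Since $s\ge i$, we have $\kappa\ge1$ and
$$\kappa\ell\le2^{s/(\alpha-2)}<2\kappa\ell.$$

Consider two rectangles of full blocks. The receiving rectangle $\mathcal R$ has $\kappa$ rows and $L\kappa$ columns of blocks. The transmitting rectangle $\mathcal S$ has $\kappa$ rows and $U\kappa$ columns. Their left edges are aligned, and $\kappa$ rows of blocks separate them.

There are $D=LU\kappa^2\ell^2$ MUs in $\mathcal R$ and equally many antennas in $\mathcal S$. All distances between the rectangles lie in $[\kappa\ell,c\kappa\ell]$. By (2), every gain between them is within a constant factor of $2^{-s}/D$.

Let $H_{\mathcal{RS}}$ be the channel from $\mathcal S$ to $\mathcal R$ over all slots, and put $\mathbf A=2^{s/2}H_{\mathcal{RS}}$. This matrix is block diagonal over the $T$ slots. Each diagonal block satisfies Lemma 1(ii) with $\chi\le c$.

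For $Q\subset\mathcal R$, the interference $V_Q$ is the sum of $H_{Q\mathcal S}X_{\mathcal S}$ and a conditionally independent vector. Therefore
$$\begin{aligned}
\sum_{Q\subset\mathcal R}I_{a+s,b+s}(V_Q)
&\ge\sum_{Q\subset\mathcal R}I_{a+s,b+s}(H_{Q\mathcal S}X_{\mathcal S})&&\text{by Lemma 2(iii)}\\
&\ge I_{a+s,b+s}(H_{\mathcal{RS}}X_{\mathcal S})&&\text{by Lemma 2(ii)}\\
&=I_{a,b}(\mathbf AX_{\mathcal S})&&\text{by rescaling}\\
&\ge I_{a,b}(X_{\mathcal S})-cDT&&\text{by Lemmas 2(iv) and 1(ii)}\\
&=\sum_{Q\subset\mathcal S}I_{a,b}(X_Q)-cDT&&\text{by independence.}
\end{aligned}$$

Sum this inequality over all translates of the pair $(\mathcal R,\mathcal S)$ by whole blocks that fit in the network. There are at most $N/\ell^2$ such translates. Each block lies in $\mathcal R$ at most $L\kappa^2$ times. Each block lies in $\mathcal S$ exactly $U\kappa^2$ times, unless it is within distance $c\kappa\ell$ of the boundary.

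Since $s\le J$, we have $\kappa\ell\le P^{1/(\alpha-2)}\le M/J$. The exceptional blocks therefore contain at most $cN/J$ cells. By Lemma 2(i) and $b-a\le J$, they contribute at most $cTN$ to $\sum_QI_{a,b}(X_Q)$. Thus
$$L\kappa^2\,TNU\big[\varphi(b+s)-\varphi(a+s)\big]\ge U\kappa^2\,TNL\big[\psi(b)-\psi(a)\big]-c\kappa^2TN.$$
Dividing by $LU\kappa^2TN$ proves (5). ∎
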